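\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[ruled]{algorithm2e}

\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Cut}{\mathrm{Cut}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
\textbf{\LARGE Learning a Hidden Hypergraph by Cutting Intervals}

\medskip

\begin{center}
\parbox{11.8cm}{\footnotesize
\textbf{Abstract.}
An edge-detecting query asks whether a chosen set of vertices contains an edge
of a hidden hypergraph. D'yachkov, Vorobyev, Polyanskii and Shchukin proved that
$s\ell\log_2t\,(1+o(1))$ adaptive queries identify a hypergraph with $t$
vertices and at most $s$ edges, each of size at most $\ell$. This is
asymptotically optimal. We give a short proof of their theorem by one recursion,
which cuts the Boolean cube into intervals on which the answer is constant. It
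keeps no list of edges and needs no separate test for undiscovered ones.}
\end{center}

\section{Introduction}

We begin with notation. A \emph{hypergraph} $H=H(V,E)$ consists of a finite set
$V$ of vertices and a family $E$ of nonempty subsets of $V$, called edges. The
vertices that lie in edges are \emph{active}. For $A\subseteq B\subseteq V$, the
\emph{interval} with ends $A$ and $B$ is
$$
[A,B]=\{S:\ A\subseteq S\subseteq B\}.
$$

\subsection{Statement of the problem}

The set $V$ is known and $E$ is hidden. An \emph{edge-detecting query} is a set
$S\subseteq V$. Its answer is $Q(S)=1$ if $S$ contains an edge, and $Q(S)=0$ if
it does not. The function $Q$ is monotone: $A\subseteq B$ implies
$Q(A)\le Q(B)$.

An edge that contains another edge has no effect on $Q$, so no algorithm can
detect it. We therefore make the usual convention, implicit in \cite{DVPS}, that
no edge contains another. The edges are then exactly the minimal sets $S$ with
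$Q(S)=1$. (Without the convention, the algorithm below finds the minimal edges,
within the same number of queries.)

Let $\F(t,s,\ell)$ be the family of such hypergraphs on $V=\{1,\dots,t\}$ with
at most $s$ edges, each of size at most $\ell$. An algorithm is
\emph{$\F(t,s,\ell)$-searching} if the answers it receives always single out the
hidden member of this family. It is \emph{adaptive} if it may look at the
previous answers before choosing a query. Write $N^a(t,s,\ell)$ for the least
worst-case number of queries of such an algorithm, and define the \emph{rate}
$$
R^a(s,\ell)=\limsup_{t\to\infty}\frac{\log_2t}{N^a(t,s,\ell)}.
$$
The symbol $o(1)$ refers to $t\to\infty$ with $s,\ell\ge1$ fixed.

Sect.~\ref{prev} reviews the earlier arguments and the sources of our tools.
Sect.~\ref{main} gives the new proof that $R^a(s,\ell)=1/(s\ell)$. It uses none
of the cited results.

\section{Previous Results}\label{prev}

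The case $\ell=1$ is classical group testing, where repeated binary search gives
$R^a(s,1)=1/s$; see \cite{DH}. For $\ell=2$, Angluin and Chen \cite{AC} learn a
hidden graph with $O(s\log t)$ queries.

For arbitrary $s$ and $\ell$, Abasi, Bshouty and Mazzawi \cite{ABM} find the
edges one at a time. Their simplest algorithm tries all ways of deleting a
vertex from each known edge. When the remaining set has answer $1$, it extracts
a new edge with about $2\ell\log_2t$ queries. Hence
$R^a(s,\ell)\ge1/(2s\ell)$.

The equality $R^a(s,\ell)=1/(s\ell)$ is the main theorem of D'yachkov, Vorobyev,
Polyanskii and Shchukin \cite{DVPS}; a fuller account is in \cite{DVPS2}. Their
algorithm alternates three subroutines: a binary search for a new active vertex,
an exhaustive search for the edges on the known vertices, and an exhaustive
search for a set that has answer $1$ but contains no known edge. The theorem can
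also be obtained from \cite{ABM} by replacing the extraction step with the later
procedure of Gupta and Manoj \cite{GM}, which finds a minimal set with answer
$1$ by at most $\ell$ binary searches.

\subsection{Monotone Functions of Few Variables}

The function $Q$ depends on at most $s\ell$ of its $t$ variables. Damaschke
\cite{D98,D03} showed that a monotone Boolean function with $k$ relevant
variables can be learned with $O(2^k+k\log t)$ queries. We credit to this line
of work the following test: for every assignment of the known relevant
variables, set all the other variables first to $0$ and then to $1$, and compare
the two answers. Alternating this test with binary search also gives the optimal
rate, and this is the argument closest to ours.

Binary search for a relevant variable is standard; see, e.g., \cite{BHL}. So is
recursion on the two values of a relevant variable; see, e.g., \cite{MOS}. We
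claim only the way these tools are put together. Each argument above works in
rounds. A round builds a family of trial sets from the discoveries made so far,
and one has to prove that this family exposes a new edge or vertex whenever one
remains. Our proof needs neither the family nor the proof that it suffices. Its
output is correct whichever vertices it cuts on, and their choice matters only
for the number of queries.

\section{New Result}\label{main}

For completeness we start with the usual counting bound.

\medskip
\textbf{Theorem 1.}\quad\textit{For $t\ge s\ell$ we have
$N^a(t,s,\ell)\ge s\ell\log_2\lfloor t/(s\ell)\rfloor$.}

\medskip
\textbf{Proof of Theorem 1.}
Fix $s\ell$ disjoint blocks of $\lfloor t/(s\ell)\rfloor$ vertices, arranged in
$s$ groups of $\ell$ blocks. Pick one vertex from each block, and let the
vertices picked in each group form an edge. This gives
$\lfloor t/(s\ell)\rfloor^{s\ell}$ members of $\F(t,s,\ell)$, while $N$ binary
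answers distinguish at most $2^N$.\quad$\square$

\medskip
The matching upper bound is the theorem of \cite{DVPS}, which we prove with an
explicit remainder.

\medskip
\textbf{Theorem 2.}\quad\textit{For all $t,s,\ell\ge1$, some deterministic
adaptive $\F(t,s,\ell)$-searching algorithm makes at most
$$
s\ell\lceil\log_2t\rceil+2^{s\ell+2}
$$
queries. With Theorem 1, this gives $N^a(t,s,\ell)=s\ell\log_2t\,(1+o(1))$ and
$R^a(s,\ell)=1/(s\ell)$.}

\medskip
\textbf{Proof of Theorem 2.}
Suppose $A\subseteq B$ and $Q(A)\ne Q(B)$. If the vertices of $B\setminus A$ are
added to $A$ in increasing order, then $Q$ jumps from $0$ to $1$ at one of them.
This vertex completes an edge, so it is active, and binary search finds it with
at most $\lceil\log_2t\rceil$ queries. Now run $\Cut(\varnothing,V)$, given in
Alg.~\ref{alg}. Initially no vertex is marked, and the marks are shared by all
calls.

\medskip
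\begin{algorithm}[H]
\caption{$\Cut(A,B)$, which determines $Q$ on $[A,B]$}\label{alg}
query $A$ and $B$, and return if $Q(A)=Q(B)$\;
if $B\setminus A$ has no marked vertex, find an active vertex in it by binary
search and mark it\;
let $v$ be the least marked vertex of $B\setminus A$\;
run $\Cut(A\cup\{v\},B)$ and then $\Cut(A,B\setminus\{v\})$\;
\end{algorithm}
\medskip

There are at most $s\ell$ active vertices. Each binary search marks a new one,
so the searches take at most $s\ell\lceil\log_2t\rceil$ queries in all. Each
level of the recursion removes an active vertex from $B\setminus A$, so the
depth is at most $s\ell$. Thus there are fewer than $2^{s\ell+1}$ calls, and
each makes two further queries. This is the stated bound.

Since $[A,B]=[A\cup\{v\},B]\sqcup[A,B\setminus\{v\}]$, the intervals at which
the recursion stops partition $2^V$. The two ends of each such interval received
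the same answer, so by monotonicity $Q$ takes that value on the whole interval.
Hence the answers determine $Q$ everywhere, and with it the edges, which are the
minimal sets $S$ with $Q(S)=1$.\quad$\square$

\medskip
\textbf{Remark.}\quad The algorithm does not need to know $s$ or $\ell$, and the
bound holds with $s\ell$ replaced by the actual number of active vertices. The
edges can be read off without going through $2^V$: they are the minimal sets
among the lower ends $A$ of the final intervals with $Q(A)=1$.

\end{document}
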